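# Limits of Smooth Nonlinear Coded Computing over Packet Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For matrix-vector multiplication on $n$ workers with packet erasures, an MDS code reduces a run-time of order $\log n$ to a constant. We determine when this gain survives for polynomial tasks. The master must evaluate exactly a non-degenerate polynomial of degree $D$ on $k$ blocks of $d$ real numbers. Each worker stores $d$ real numbers before the polynomial is announced, and $d$ is large compared with the total number of delivered packets. The encoder, the workers and the decoder may use arbitrary piecewise smooth maps and may interact. We prove that the better of Lagrange coding and replication has the optimal recovery threshold among all such schemes. The earlier converse required linear encoding. Under exponential delays and at rate $R=k/n$, the optimal expected run-time tends to an explicit constant if $R<1/D$. If $R>1/D$, it grows like $\log n$, with the same leading constant as replication. With erasure probability $\epsilon$ and at most $\gamma$ transmissions per worker, the capacity is $(1-\epsilon^\gamma)/D$, with an exponential strong converse. For random quadratic forms on long blocks over large finite fields, we obtain the capacity $(1-\epsilon^\gamma)/2$ with no linearity or smoothness assumption on the code.

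**Index Terms:** Distributed computing, packet erasure channels, nonlinear codes, strong converse.

## I. Introduction

A computation that is spread over many machines must wait for the slowest of them. Coded computation [1] avoids this wait by storing redundant data, so that any large enough group of workers can finish the job. Its latency over error-free wireless links was studied in [3]. Han, Sohn and Moon [2] added link failures to the model by sending every result over a packet erasure channel. For matrix-vector multiplication with one inner product per worker, they showed that a maximum distance separable (MDS) code with retransmissions has expected run-time $\Theta(1)$, against $\Theta(\log n)$ without coding. They also studied how to choose the code rate when the number of transmissions is limited.

Nonlinear tasks are harder to protect. The authors of [4] introduced Lagrange coding, which evaluates a polynomial of degree $D$ on $k$ data blocks. The better of Lagrange coding and replication can decode from any

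$$K^*=\min\{D(k-1)+1,\; n-\lfloor n/k\rfloor+1\}\tag{1}$$

of the $n$ workers. They proved that (1) is optimal for multilinear tasks, provided that the coded blocks are linear combinations of the data blocks and each worker applies the task itself to its block. It was shown in [5] that an encoder which adapts to the data can do better on linearly dependent inputs. Learned codes [6] and codes based on approximation theory [7] handle general tasks approximately.

Less is known about converses for nonlinear codes. The authors of [8] give an information-theoretic bound for matrix multiplication, by showing that the responding workers must determine an input. The authors of [9] bound the bandwidth needed to compute quadratic functions when the storage code is a Reed–Solomon code. To our knowledge, no earlier converse gives the factor $D$ in (1) for general nonlinear storage.

### A. Motivation

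The factor $D$ decides whether the $\log n$ gain of [2] is available. Lagrange coding needs about $Dk$ workers, so it cannot be used at rates above $1/D$, where one falls back on replication and retransmission. The converse in [4] leaves several ways around this. A worker could store nonlinear features or precomputed corrections. It could fill later packets with new information instead of repeating its result. It could also react to what the others have delivered, since a system with retransmissions already has feedback. We ask whether any of these changes the limits on latency, bandwidth and reliability.

### B. Contribution

Our first three results concern exact recovery of a non-degenerate task of degree $D$, with $d$ real numbers per block and per worker. They cover all piecewise smooth interactive schemes. These terms are defined in Section II.

- If at most $M\ge n$ real numbers are downloaded and $d$ exceeds $k^DM$ by a factor depending on $D$, the optimal recovery threshold is exactly (1) (Theorem 1).
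- Under the delay model of [2], if $d/(n\log n)\to\infty$, we find the optimal expected run-time to first order at every rate $R\ne1/D$ (Theorem 2).
- With $\gamma$ transmissions per worker and $d/n\to\infty$, the capacity is $p/D$, where $p$ is the probability that a worker delivers a packet before the deadline. Above this rate, the success probability is exponentially small (Theorem 3).

Theorem 4 removes the smoothness assumption for random quadratic forms over large finite fields. There the capacity is $p/2$ among all codes, again when $d/n\to\infty$.

The real-valued converse has two parts. First, we show that the protocol fails if many forms of degree $D$ vanish on the subspaces that the responding workers store to first order. Using derivatives to bound real-valued communication goes back to Abelson [10], and counting their parameters is the classical approach to superpositions of analytic functions. Second, we construct such forms as determinants, after removing at most $D-1$ workers. This extends to subspaces a fact about vectors that underlies the converse in [4] and the product Singleton bound [11].

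The finite-field proof covers the responding workers by two uninformed groups, as in the obstruction to multiplicative secret sharing [12]. We find the groups with Friedgut's theorem [13], used as in [14]. The remaining spectral estimate is in the spirit of lower bounds for two-query locally decodable codes [15].

### C. Organization and Notations

Section II gives the model. Section III treats the recovery threshold, Section IV the latency, and Section V limited retransmissions. Finite fields are considered in Section VI, and Section VII concludes. The longer proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. A *form* is a homogeneous polynomial. For a form $Q$, the differential operator $Q(\partial)$ is obtained by replacing each variable with the corresponding partial derivative. In asymptotic statements, $D$ and $R\in(0,1]$ are fixed, $k=\lfloor Rn\rfloor$, and $\rho=\lfloor1/R\rfloor$.

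## II. Problem Statement

The data $\mathbf A=(\mathbf a_1,\dots,\mathbf a_k)$, with $\mathbf a_i\in\mathbb R^d$, have any distribution with a density on $\mathbb R^{kd}$. There are $n\ge k$ workers, and worker $j$ stores $Z_j(\mathbf A)\in\mathbb R^d$. An independent random query $x$ is then announced to all nodes. The master must find $f(\mathbf a_1,x),\dots,f(\mathbf a_k,x)$ exactly. The encoder may depend on $f$ but not on $x$. Matrix-vector multiplication is the case $f(\mathbf a,x)=\mathbf a^\top x$.

Let $f(\cdot,x)$ be of class $C^D$, and let $\nabla^Df(\mathbf a,x)$ list its $N=\binom{d+D-1}{D}$ partial derivatives of order $D$. The task is *non-degenerate of order $D$* if

$$\Pr_x\big[\Phi(\nabla^Df(\mathbf a,x))=0\big]=0$$

for every $\mathbf a$ and every nonzero real polynomial $\Phi$ in $N$ variables. If, in addition, $f(\cdot,x)$ is a polynomial of degree at most $D$, we call it a *non-degenerate task of degree $D$*. Our real-valued lower bounds use only the first property. Some condition of this kind is needed, since a task such as $(\mathbf a^\top x)^D$ reduces to a linear one.

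The basic example is a polynomial whose coefficient vector $x$ has a density, such as the quadratic form $\mathbf a^\top x\,\mathbf a$ for a Gaussian matrix $x$. The query can also be short. Take $f(\mathbf a,x)=\sum_{|\alpha|=D}e^{\theta_\alpha x}\mathbf a^\alpha$, where $x$ is a scalar with a density and the $\theta_\alpha$ are linearly independent over $\mathbb Q$. Then $\Phi(\nabla^Df)$ is a nonzero exponential sum in $x$, which has finitely many real zeros.

We use the timing model of [2]. Worker $j$ computes for an exponential time $X_j$ of rate $\mu_1$, whatever it computes. It then makes up to $\gamma\le\infty$ consecutive transmissions. Each lasts an exponential time of rate $\mu_2$, carries one real number, and is erased with probability $\epsilon\in(0,1)$. All these variables are independent of each other and of $(\mathbf A,x)$. Let $T_j$ be the time of the first delivery from worker $j$, with $T_j=\infty$ if there is none. For a deadline $\tau\le\infty$, let $p$ be the probability that $T_j$ is finite and at most $\tau$.

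Suppose that the delivered packets come from workers $j_1,j_2,\dots$, in this order. A scheme has the form

$$y_s=\phi_s(Z_{j_s},y_1,\dots,y_{s-1}),\qquad \hat f_i=\psi_i(y_1,y_2,\dots),\tag{2}$$

where $y_s$ is the $s$th delivered packet and $\hat f_i$ is the output for block $i$. The maps $\phi_s$ and $\psi_i$ may depend on $x$ and on the entire channel realization. Thus (2) includes retransmission, coding across packets, feedback and free overhearing.

A scheme is *piecewise smooth* if the following conditions hold.

- The encoder $(Z_j)$ is selected from a countable list by a rule that depends on $\mathbf A$.
- For each query and channel realization, the maps $(\phi_s,\psi_i)$ are selected from a countable list by a rule that may also depend on $\mathbf A$.
- Each listed map is of class $C^D$ on an open set containing the points at which it is used.

All rules and maps are jointly measurable. This class contains linear and rational schemes, algorithms with pivoting, and neural networks with smooth or ReLU activations. Some regularity is necessary over $\mathbb R$, because interleaving digits would pack all the data into one number. Randomized schemes are covered by conditioning on their randomness.

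We use three performance measures.

- The *recovery threshold with download $M$* is the least $K$ such that every set of $K$ workers has a protocol (2), with at most $M$ packets in total, that is correct with probability one.
- The *success probability* $P_s$ is the probability that all outputs are correct when only the packets delivered by time $\tau$ are used.
- The *run-time* $T$ is the time at which the master announces its outputs. For this measure, the announcement must be correct with probability one.

Two known schemes provide all our achievability results. In *Lagrange coding* [4], a polynomial curve $\mathbf z(t)$ of degree at most $k-1$ passes through the $k$ blocks, and the workers store its values at distinct points. Since $f(\mathbf z(t),x)$ has degree at most $D(k-1)$ in $t$, any $D(k-1)+1$ results suffice. In *replication*, each block is stored by at least $\lfloor n/k\rfloor$ workers. In both schemes a worker simply repeats its one result.

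## III. Analysis of the Recovery Threshold

Fix $\mathbf A$ and the encoder selected there. Let $U_j\subseteq\mathbb R^{kd}$ be the row space of the Jacobian of $Z_j$ at $\mathbf A$, so that $\dim U_j\le d$. Let $E_i\subseteq\mathbb R^{kd}$ be the coordinate subspace of block $i$.

For $B\subseteq[n]$ and a subspace $Y$, let $\mathcal Q(B,Y)$ be the space of forms of degree $D$ on $\mathbb R^{kd}$ that vanish on $Y$ and on $U_j+Y$ for every $j\in B$. Given an integer $M\ge1$, put

$$N_0=(M+1)(d+M+1)^{D-1}.$$

We call $B$ *blind at $\mathbf A$* if there is a block $i$ such that

$$\dim\{Q|_{E_i}:Q\in\mathcal Q(B,Y)\}>N_0\quad\text{whenever }\dim Y\le M.\tag{3}$$

Subsets of a blind set are blind. Blindness is a semialgebraic condition on the Jacobians, so it is measurable in $\mathbf A$. It does not involve the query or the channel.

**Lemma 1.** *Consider a task that is non-degenerate of order $D$ and a piecewise smooth scheme. Fix a channel realization in which at most $M$ packets are used, all from workers in $B$. The event that $B$ is blind at $\mathbf A$ and all outputs are correct has probability zero.*

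*Proof.* See Appendix A. ∎

The next lemma shows that any set of fewer than about $Dk$ workers is within $D-1$ removals of a blind set. Let $C_D=D!\,2^{D^2+D}$.

**Lemma 2.** *Let $1\le r\le D$, $0<\eta\le1$ and $d>C_D\eta^{-D}M$. Let $S$ and $S_0$ be disjoint sets of workers with*

$$|S|+r|S_0|\le(1-\eta)rk.$$

*For every $\mathbf A$ there is $J\subseteq S$ with $|J|\le r-1$ such that $(S\setminus J)\cup S_0$ is blind at $\mathbf A$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Consider a non-degenerate task of degree $D$. Suppose that $M\ge n$ and $d>C_D(Dk)^DM$. The least recovery threshold with download $M$, over all piecewise smooth schemes, is the number $K^*$ in (1).*

*Proof.* Lagrange coding or replication attains $K^*$ with one packet per worker.

For the converse, put $n'=\min\{n,Dk-1\}$, $r=\lfloor n'/k\rfloor+1$ and $\eta=1/(Dk)$. Then $r\le D$ and $n'\le rk-1\le(1-\eta)rk$. Apply Lemma 2 with $S=[n']$ and $S_0=\emptyset$. At every $\mathbf A$, it gives a blind set of size at least

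$$n'-\lfloor n'/k\rfloor=K^*-1.$$

The equality holds because $t-\lfloor t/k\rfloor$ is nondecreasing on the integers and equals $D(k-1)$ at $t=Dk-1$.

There are finitely many sets of workers, so one set of size $K^*-1$ is blind with positive probability. By Lemma 1, neither this set nor any of its subsets can decode with probability one. ∎

*Remark 1.* Some limit on the download is necessary. If $M\ge kd$, the master can download the contents of $k$ MDS-coded workers and compute everything itself. Theorem 1 is consistent with [5], because linearly dependent blocks have probability zero when $k\le d$.

## IV. Latency Analysis

### A. Bounds for a Given Deadline

One blind set shows that a particular failure pattern is harmful. On a random channel we need many independent opportunities for such a pattern. Lemma 2 gives the following statement, under the same condition on $d$:

$(\ast)$ If $|S|\le(1-2\eta)rk$, then $S$ has $m=\lceil\eta k/r\rceil$ pairwise disjoint subsets $J_1,\dots,J_m$, each of size at most $r-1$, such that every $S\setminus J_a$ is blind.

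To obtain $J_a$, put $S_0=J_1\cup\dots\cup J_{a-1}$ and apply Lemma 2 to $S\setminus S_0$ and $S_0$. Its hypothesis holds because $|S_0|\le\eta k$. Empty sets are allowed among the $J_a$.

**Lemma 3.** *Let $\mathcal D$ be a family of subsets of $[n]$ that is closed under taking subsets. Suppose that every $S$ with $|S|\le n_0$ has $m$ pairwise disjoint subsets $J_a$, each of size at most $b$, with $S\setminus J_a\in\mathcal D$. Let $W$ contain each worker independently with probability $p<1$.*

*(a) If $p<p'<1$, $\delta>0$ and $n_0\ge(p'+\delta)n$, then*

$$\Pr[W\notin\mathcal D]\le e^{-2\delta^2n}+\big(1-(1-p/p')^b\big)^m.$$

*(b) If $n_0\ge n$, then $\Pr[W\notin\mathcal D]\le(1-(1-p)^b)^m$.*

*Proof.* For (a), draw $S$ by including each worker with probability $p'$. Form $W$ by keeping each member of $S$ with probability $p/p'$. By Hoeffding's inequality, $|S|\le n_0$ except with probability $e^{-2\delta^2n}$.

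Given such an $S$, the event $W\notin\mathcal D$ requires $W$ to meet every $J_a$. These $m$ events are independent, and each has probability at most $1-(1-p/p')^b$. Part (b) is the same argument with $S=[n]$. ∎

**Lemma 4.** *Consider a task that is non-degenerate of order $D$. Let $p<1$, and let $\xi$ be the probability that more than $M$ packets are delivered by time $\tau$. The following bounds hold for every piecewise smooth scheme, for all large $n$, whenever $d>CM$.*

*(a) If $DR>p$, then $P_s\le e^{-cn}+\xi$, where $C,c>0$ depend only on $D,R,p$.*

*(b) If $DR>1$, then $P_s\le(1-(1-p)^\rho)^{cn}+\xi$, where $C,c>0$ and the required size of $n$ depend only on $D,R$.*

*Proof.* Let $W$ be the set of workers that deliver a packet by time $\tau$. It is independent of $\mathbf A$, and it contains each worker independently with probability $p$. By Lemma 1,

$$P_s\le\Pr[W\text{ is not blind at }\mathbf A]+\xi.$$

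Condition on $\mathbf A$, and let $\mathcal D$ be the family of blind sets.

For (a), choose $p'$ with $p<p'<\min\{1,DR\}$, and then $\eta>0$ with $p'<(1-2\eta)DR$. Apply $(\ast)$ with $r=D$, followed by Lemma 3(a).

For (b), put $r=\rho+1$. Then $r\le D$ and $rR>1$. Choose $\eta>0$ with $(1-2\eta)rR>1$, so that $n\le(1-2\eta)rk$ for large $n$. Apply $(\ast)$ and Lemma 3(b). ∎

### B. Optimal Expected Run-Time

Let $\gamma=\infty$. By [2, Lemma 1], $T_j$ is the sum of independent exponential variables of rates $\mu_1$ and $(1-\epsilon)\mu_2$. Let $F$ be its distribution function, and put $\lambda=\min\{\mu_1,(1-\epsilon)\mu_2\}$. Comparison with one and with two exponential variables of rate $\lambda$ gives

$$e^{-\lambda t}\le1-F(t)\le(1+\lambda t)e^{-\lambda t}.\tag{4}$$

**Theorem 2.** *Consider non-degenerate tasks of degree $D$, with $\gamma=\infty$ and $d/(n\log n)\to\infty$. Let $T^*$ be the infimum of $\mathbb E[T]$ over all piecewise smooth schemes. As $n\to\infty$,*

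$$T^*=\begin{cases}F^{-1}(DR)+o(1),&R<1/D,\\[2mm](1+o(1))\dfrac{\log n}{\lambda\lfloor1/R\rfloor},&R>1/D.\end{cases}$$

*Lagrange coding attains the first value, and replication attains the second.*

*Proof.* Choose $M$ with $n\log n=o(M)$ and $M=o(d)$. The expected number of packets delivered by time $\tau$ is at most $n\mu_2\tau$. Hence $\xi\to0$ whenever $\tau=O(\log n)$. A scheme with $T\le\tau$ has correct outputs at time $\tau$, so Lemma 4 bounds $\Pr[T\le\tau]$, with $p=F(\tau)$.

Suppose that $R<1/D$. For every fixed $\tau<F^{-1}(DR)$, Lemma 4(a) gives $\Pr[T\le\tau]\to0$, uniformly over schemes. This proves the lower bound.

The run-time of Lagrange coding is the $K$th smallest of the $T_j$, where $K=D(k-1)+1$. Since $K/n\to DR$, it converges in probability to $F^{-1}(DR)$. It is at most $\sum_jT_j/(n-K+1)$, whose second moment is bounded. Therefore its mean converges as well.

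Suppose now that $R>1/D$. Fix $\delta\in(0,1)$ and take $\tau=(1-\delta)\log n/(\lambda\rho)$. By (4), $(1-p)^\rho\ge n^{\delta-1}$. Lemma 4(b) gives

$$\Pr[T\le\tau]\le e^{-cn^\delta}+o(1),$$

which proves the lower bound. For replication, (4) gives

$$\Pr[T>t]\le\min\{1,\;k(1+\lambda t)^\rho e^{-\rho\lambda t}\}.$$

Integrating over $t$ gives the matching upper bound. ∎

*Remark 2.* For $D=1$ and $R<1$, Theorem 2 shows that the MDS scheme with retransmissions in [2] is asymptotically optimal among piecewise smooth schemes. For $D\ge2$, the $\log n$ gain is available below rate $1/D$. Above that rate, coding improves on replication by at most a factor $1+o(1)$.

## V. Analysis with a Limited Number of Retransmissions

Let $\gamma<\infty$. Then at most $n\gamma$ packets are delivered and $p\le1-\epsilon^\gamma$, with equality when there is no deadline. Let $P_s^*$ be the supremum of $P_s$ over all piecewise smooth schemes.

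**Theorem 3.** *Consider a non-degenerate task of degree $D$, and let $n$ be large.*

*(a) If $R<p/D$, then $P_s^*\ge1-e^{-2(p-DR)^2n}$.*

*(b) If $R>p/D$ and $d>Cn\gamma$, then $P_s^*\le e^{-cn}$. Here $C,c>0$ depend only on $D,R,p$.*

*(c) If $R>1/D$ and $d>Cn\gamma$, then for all $\gamma$ and $\tau$,*

$$\big(1-(1-p)^\rho\big)^{k}\le P_s^*\le\big(1-(1-p)^\rho\big)^{cn}.$$

*Here $C,c>0$ depend only on $D,R$.*

*Proof.* Lagrange coding succeeds when at least $DRn$ workers deliver, so (a) follows from Hoeffding's inequality. Replication gives the lower bound in (c). The upper bounds follow from Lemma 4 with $M=n\gamma$ and $\xi=0$. ∎

Thus, for fixed $\gamma$ and $\tau$ and for $d/n\to\infty$, the supremum of the rates at which $P_s^*\to1$ is $p/D$. Without a deadline, this capacity is $(1-\epsilon^\gamma)/D$.

Part (c) also determines the bandwidth needed above rate $1/D$. Suppose that $d/(n\log n)\to\infty$ and that there is no deadline. Substituting $1-p=\epsilon^\gamma$, the least $\gamma$ that achieves a fixed success probability in $(0,1)$ is

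$$\frac{\log n}{\lfloor1/R\rfloor\log(1/\epsilon)}+O(1).$$

## VI. Arbitrary Codes for $D=2$

Over a finite alphabet, storage and communication are counted in symbols and no regularity assumption is needed.

In this section, the blocks are independent and uniform in $\mathbb F_q^d$. The query $x$ is a uniform $d\times d$ matrix over $\mathbb F_q$, and $f(\mathbf a,x)=\mathbf a^\top x\,\mathbf a$. Each $Z_j:\mathbb F_q^{kd}\to\mathbb F_q^d$ is an arbitrary function, and each packet carries one symbol. The maps in (2) are arbitrary functions of their arguments. They may depend on $x$ and on the channel realization, but they are not selected by looking at $\mathbf A$.

**Theorem 4.** *In this model, let $\gamma<\infty$ and let $n$ be large.*

*(a) If $R<p/2$ and $q\ge n+k$, Lagrange coding has $P_s\ge1-e^{-2(p-2R)^2n}$.*

*(b) If $R>p/2$ and $d>Cn\gamma$, every scheme has $P_s\le q^{-1}+e^{-cn}$. Here $C,c>0$ depend only on $R,p$.*

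*(c) If $R>1/2$ and $d>Cn\gamma$, every scheme has*

$$P_s\le q^{-1}+2^{1-n}+\big(1-(1-p)^b\big)^{cn}.$$

*Here $b,C,c>0$ depend only on $R$.*

*Proof.* Part (a) is proved as in Theorem 3. See Appendix C for (b) and (c). ∎

For $q\ge n+k$ and $d/n\to\infty$, the capacity over all codes is therefore $p/2$. Moreover, $1-p\ge\max\{\epsilon^\gamma,e^{-\mu_1\tau}\}$. Under the hypotheses of (c), a success probability of $2/3$ thus requires both $\gamma=\Omega(\log n)$ and $\tau=\Omega(\log n)$.

## VII. Concluding Remarks

For exact computation of non-degenerate polynomials on long blocks, piecewise smooth encoding and interaction do not improve the recovery threshold of Lagrange coding and replication. Over packet erasure channels, they change neither the capacity nor, away from $R=1/D$, the first-order optimal run-time. For random quadratic forms on long blocks over large finite fields, the capacity statement holds for every code.

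Our real-valued results do not address approximate recovery. They require $d$ to exceed the total download by a large factor, and they do not determine the run-time at $R=1/D$. Whether arbitrary nonlinear codes over a finite field can exceed the rate $p/D$ for $D\ge3$ remains open.

## Appendix A: Proof of Lemma 1

### A. Reduction to one point

If $G$ is a $C^1$ function, the set $\{G=0,\ \nabla G\ne0\}$ is locally a hypersurface and has measure zero. Apply this repeatedly to a $C^D$ function and its derivatives. At almost every zero of the function, all its partial derivatives of orders $1,\dots,D$ vanish.

Fix $x$. Apply this fact to $\hat f_i(\mathbf A)-f(\mathbf a_i,x)$, for each $i$ and each of the countably many selections of maps. For almost every $\mathbf A$ at which the outputs are correct, we obtain

$$Q(\partial)\hat f_i(\mathbf A)=(Q|_{E_i})(\partial)f(\mathbf a_i,x)\tag{5}$$

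for every $i$ and every form $Q$ of degree $D$. Here $\hat f_i$ is the composition of the maps selected at $\mathbf A$.

Let $\mathbb K\subset\mathbb R$ be the field generated by the partial derivatives of orders $1,\dots,D$ of the selected encoder at $\mathbf A$. This field is countable and does not depend on $x$, so there are only countably many polynomials over it. By non-degeneracy, for every $\mathbf A$ and almost every $x$,

$$\text{the $N$ entries of }\nabla^Df(\mathbf a_i,x)\text{ are algebraically independent over }\mathbb K\tag{6}$$

for each $i$. By Fubini's theorem, it suffices to show that (5) and (6) cannot both hold when $B$ is blind. Let $i$ be a block satisfying (3).

### B. Eliminating the highest derivatives of the protocol

Assume first that $D\ge2$. Adjoin to $\mathbb K$ the partial derivatives of orders $1,\dots,D-1$ of the maps $\phi_s$ and $\psi_i$, at the points where they are used. Call the resulting field $\mathbb L$. There are at most $M+1$ maps, each with at most $d+M$ arguments. Hence at most $N_0$ numbers have been adjoined.

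Regard each $y_s$ as a function of the data. By the chain rule and induction on $s$, its derivatives of orders $1,\dots,D-1$ at $\mathbf A$ lie in $\mathbb L$. Let $Y$ be the span of the gradients $\nabla y_s(\mathbf A)$. Then $\dim Y\le M$, and $Y$ is spanned by vectors over $\mathbb L$.

Let $Q\in\mathcal Q(B,Y)$ have coefficients in $\mathbb L$. We claim that

$$Q(\partial)y_s(\mathbf A)\in\mathbb L\ \text{ for all }s,\qquad Q(\partial)\hat f_i(\mathbf A)\in\mathbb L.\tag{7}$$

Write $y_s=\phi_s\circ H$ with $H=(Z_{j_s},y_1,\dots,y_{s-1})$. The chain rule gives

$$Q(\partial)y_s=\Theta+\sum_t(\partial_t\phi_s)\,Q(\partial)H_t+\Xi.$$

Here $\Theta$ collects the terms that contain a derivative of $\phi_s$ of order $D$. The remainder $\Xi$ is an integer polynomial in the coefficients of $Q$ and in derivatives of $\phi_s$ and $H$ of orders $1,\dots,D-1$. Thus $\Xi\in\mathbb L$. The middle sum lies in $\mathbb L$ by the definition of $\mathbb K$ and induction on $s$.

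The term $\Theta$ is the result of applying $Q(\partial)$ to the degree-$D$ Taylor form of $\phi_s$, composed with the Jacobian of $H$. Every real form is a linear combination of powers of linear forms. This composition is therefore a combination of polynomials $\mathbf h\mapsto(\mathbf u^\top\mathbf h)^D$, with $\mathbf u$ in the row space of the Jacobian. That row space lies in $U_{j_s}+Y$, and

$$Q(\partial)(\mathbf u^\top\mathbf h)^D=D!\,Q(\mathbf u)=0.$$

Hence $\Theta=0$. The same argument applies to $\psi_i$, for which the row space lies in $Y$. This proves (7).

If $D=1$, take $\mathbb L=\mathbb K$ and $Y=0$. The gradient of $\hat f_i$ lies in $\sum_{j\in B}U_j$. So $Q(\partial)\hat f_i=0$ for all $Q\in\mathcal Q(B,0)$, and the second assertion of (7) holds again.

### C. Counting parameters

The space $\mathcal Q(B,Y)$ is defined by linear equations over $\mathbb L$, so it has a basis over $\mathbb L$. By (3), we can choose $\Delta>N_0$ forms from this basis whose restrictions to $E_i$ are linearly independent.

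By (5) and (7), the $N$ entries of $\nabla^Df(\mathbf a_i,x)$ satisfy $\Delta$ independent linear equations with coefficients and right-hand sides in $\mathbb L$. Their transcendence degree over $\mathbb L$ is at most $N-\Delta$. Their transcendence degree over $\mathbb K$ is therefore at most $N-\Delta+N_0<N$. This contradicts (6). ∎

## Appendix B: Proof of Lemma 2

### A. A space of matrices

Put $U_0=\sum_{j\in S_0}U_j$. Let $v=(v_j)_{j\in S}$ be a tuple of nonzero vectors in $\mathbb R^r$. For $J\subseteq S$, define

$$\mathcal M(J,v)=\{\Lambda\in\mathbb R^{r\times kd}:\ \Lambda U_0=0,\ \ v_j^\top\Lambda U_j=0\text{ for all }j\in S\setminus J\}.$$

There are at most $(r|S_0|+|S|)d$ linear conditions, so

$$\dim\mathcal M(\emptyset,v)\ge\eta rkd.\tag{8}$$

Suppose that $\Lambda_1,\dots,\Lambda_r\in\mathcal M(J,v)$ all vanish on a subspace $Y$. Consider the form

$$Q(\mathbf u)=\det[\Lambda_1\mathbf u,\dots,\Lambda_r\mathbf u].\tag{9}$$

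It vanishes on $U_0+Y$. It also vanishes on $U_j+Y$ for $j\in S\setminus J$, since there all the columns are orthogonal to $v_j$. We will choose $J$ so that these determinants have many independent restrictions to one block.

Let $\mathbb K_0\subset\mathbb R$ be a countable field over which all the $U_j$ are spanned. Call $v$ *generic* if its entries are algebraically independent over $\mathbb K_0$. Fix a generic $v^0$. By (8), there is a block $i$ such that the projection of $\mathcal M(\emptyset,v^0)$ onto the $d$ columns of that block has dimension at least $\eta rd$.

Number these columns $1,\dots,d$. Let $L_l(J,v)\subseteq\mathbb R^r$ be the space of $l$th columns of those matrices in $\mathcal M(J,v)$ whose columns $1,\dots,l-1$ vanish. The sum $\sum_l\dim L_l(J,v)$ is the dimension of the projection onto block $i$. Consequently the set

$$\Sigma=\{l\in[d]:L_l(\emptyset,v^0)\ne0\}$$

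has at least $\eta d$ elements.

We use three properties of these spaces.

1. If $J\subseteq J'$ and $v,v'$ agree outside $J'$, then $L_l(J,v)\subseteq L_l(J',v')$.
2. If $g\in GL_r(\mathbb R)$ and $gv=(gv_j)_j$, then $L_l(J,gv)=g^{-\top}L_l(J,v)$.
3. For each $J$ and each $I\subseteq[d]$, the dimension of $\sum_{l\in I}L_l(J,v)$ is the same for all generic $v$.

The first two follow from the definition. For the third, all the spaces are obtained by linear algebra over $\mathbb K_0(v)$. Any two generic tuples are related by a field isomorphism that fixes $\mathbb K_0$, and such an isomorphism preserves ranks.

### B. Choosing the workers to remove

Call a subspace $H\subseteq\mathbb R^r$ *$t$-heavy for $(J,v)$* if $\dim H\le t$ and $H$ contains $L_l(J,v)$ for more than $(1-2^{-t})|\Sigma|$ indices $l\in\Sigma$. By property 3, the existence of such a subspace does not depend on the generic tuple $v$.

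**Proposition 1.** *For each $t=0,\dots,r-1$, there is $J_t\subseteq S$ with $|J_t|\le t$ such that no subspace is $t$-heavy for $(J_t,v)$ when $v$ is generic.*

*Proof.* For $t=0$, take $J_0=\emptyset$ and use the definition of $\Sigma$. Let $1\le t\le r-1$. If no subspace is $t$-heavy for $(J_{t-1},v)$, take $J_t=J_{t-1}$.

Otherwise, every generic $v$ has a $t$-heavy subspace. Suppose that $H$ and $H'$ are both $t$-heavy for $(J_{t-1},v)$. Then $H\cap H'$ contains $L_l(J_{t-1},v)$ for more than $(1-2^{1-t})|\Sigma|$ indices in $\Sigma$. By the induction hypothesis, $\dim(H\cap H')\ge t$. The $t$-heavy subspace is therefore unique and has dimension exactly $t$. Denote it by $H(v)$.

Fix a generic $v$. Since $0<t<r$ and $GL_r(\mathbb Q)$ is dense in $GL_r(\mathbb R)$, there is $g\in GL_r(\mathbb Q)$ with $g^{-\top}H(v)\ne H(v)$. By property 2, $H(gv)\ne H(v)$.

Pass from $v$ to $gv$ by replacing $v_j$ with $gv_j$ one index at a time. Each intermediate tuple generates the same field over $\mathbb K_0$, so it is generic. At some step we obtain generic tuples $v'$ and $v''$ that differ in only one index $j$ and satisfy $H(v')\ne H(v'')$.

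Put $J_t=J_{t-1}\cup\{j\}$. By property 1, a subspace that is $t$-heavy for $(J_t,v')$ is $t$-heavy for both $(J_{t-1},v')$ and $(J_{t-1},v'')$. It would equal both $H(v')$ and $H(v'')$, which is impossible. Property 3 extends the conclusion from $v'$ to all generic tuples. ∎

### C. Counting the determinants

Take $J=J_{r-1}$ and $v=v^0$. By Proposition 1, every proper subspace of $\mathbb R^r$ fails to contain $L_l(J,v)$ for at least $2^{1-r}\eta d$ indices $l$.

Now let $Y$ be any subspace of dimension at most $M$. Requiring $\Lambda Y=0$ imposes at most $rM$ further conditions. Let $L'_l\subseteq L_l(J,v)$ be the resulting column spaces. The sum of their dimensions drops by at most $rM$, so $L_l'=L_l(J,v)$ for all but at most $rM$ indices. Hence every proper subspace fails to contain $L'_l$ for at least

$$2^{1-r}\eta d-rM\ge h:=2^{-D}\eta d$$

indices. The inequality follows from $d>C_D\eta^{-D}M$.

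Choose $l_1,\dots,l_r$ successively, together with vectors $w_t\in L'_{l_t}$ outside the span of the earlier vectors. There are at least $h$ choices of $l_t$ at each step. Let $\Lambda_t$ be a matrix that witnesses $w_t\in L'_{l_t}$. On $E_i$, with coordinates $u_1,\dots,u_d$,

$$\Lambda_t\mathbf u=w_tu_{l_t}+(\text{terms in }u_l\text{ with }l>l_t).$$

In the lexicographic order with $u_1>u_2>\cdots$, the restriction of (9) to $E_i$ therefore has leading term

$$\det[w_1,\dots,w_r]\,u_{l_1}\cdots u_{l_r}\ne0.$$

Multiply (9) by any $D-r$ coordinates of block $i$. The product lies in $\mathcal Q((S\setminus J)\cup S_0,Y)$.

We obtain at least $h^rd^{D-r}\ge h^D$ index sequences of length $D$. Each monomial arises from at most $D!$ of them. Forms with distinct leading monomials are linearly independent, so the dimension in (3) is at least

$$\frac{h^D}{D!}=\frac{\eta^Dd^D}{D!\,2^{D^2}}>2^DMd^{D-1}\ge N_0.$$

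The last inequality uses $1\le M\le d-1$. Since $i$ and $J$ were chosen before $Y$, the set $(S\setminus J)\cup S_0$ is blind. ∎

## Appendix C: Proof of Theorem 4

Fix $\eta\in(0,1/2)$, to be chosen at the end, and put $\beta=\eta/16$ and $M=n\gamma$. We assume that $d>CM$, with $C$ large in terms of $\eta$. For $B\subseteq[n]$, write $Z_B=(Z_j)_{j\in B}$.

Say that $B$ *locates block $i$ at $\mathbf A$* if the conditional probability of the actual value of $\mathbf a_i$, given the actual value of $Z_B$, exceeds $q^{-\beta d}$. In this appendix, a set of workers is *blind at $\mathbf A$* if, for some $i$, it is contained in the union of two sets neither of which locates block $i$.

### A. Blind sets cannot decode

**Proposition 2.** *Fix a channel realization in which at most $M$ packets are delivered, all from workers in $W$. The probability that $W$ is blind at $\mathbf A$ and all outputs are correct is at most $q^{-1}+2^{-n}$.*

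*Proof.* Partition the data at which $W$ is blind according to a witness $(i,B_1,B_2)$. There are at most $k4^n$ parts, and they do not depend on $x$. Fix one part $\mathcal B$, and put $V_1=Z_{B_1}$ and $V_2=Z_{B_2}$.

For a nontrivial additive character $\chi$ of $\mathbb F_q$, define a matrix indexed by the possible values of $V_1$ and $V_2$:

$$G_x(z,z')=\frac{\mathbb E_{\mathbf A}\big[\mathbf 1\{\mathbf A\in\mathcal B,\ V_1=z,\ V_2=z'\}\,\chi(\mathbf a_i^\top x\,\mathbf a_i)\big]}{\sqrt{\Pr[V_1=z]\Pr[V_2=z']}}.$$

We bound its spectral norm by the trace method. Put $\ell=\lfloor\beta d/2\rfloor\ge\beta d/4$.

Consider the following walk, started at a value $z$ of $V_1$. Draw a data set conditionally on $V_1=z$. Draw the next one conditionally on the value of $V_2$ just obtained, and continue alternately for $2\ell$ steps. Let $\mathbf b_1,\dots,\mathbf b_{2\ell}$ be the $i$th blocks of these data sets.

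Expanding $\operatorname{tr}(G_xG_x^*)^\ell$ gives a sum over closed walks that stay in $\mathcal B$, weighted by their probabilities given the starting value. Averaging over $x$ leaves only the walks with

$$\sum_{s=1}^{2\ell}(-1)^s\mathbf b_s\mathbf b_s^\top=0.$$

By Sylvester's rank inequality, this identity forces $\mathbf b_1,\dots,\mathbf b_{2\ell}$ to span a space of dimension at most $\ell$. Thus at least $\ell$ of them lie in the span of their predecessors, and each such span has at most $q^\ell$ elements.

Neither $B_1$ nor $B_2$ locates block $i$ on $\mathcal B$. Given the past, the probability that the next data set lies in $\mathcal B$ and has its $i$th block in a specified set of at most $q^\ell$ vectors is therefore at most $q^{\ell-\beta d}$. There are at most $q^{nd}$ starting values and at most $4^\ell$ choices of $\ell$ steps. Hence

$$\mathbb E_x\|G_x\|^{2\ell}\le q^{nd}\,4^\ell\,q^{\ell(\ell-\beta d)},\qquad\mathbb E_x\|G_x\|\le2q^{2n/\beta-\beta d/4}.\tag{10}$$

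For fixed $x$, the data that produce a given transcript are described by one condition on $V_1$ and one on $V_2$. The expectation of $\mathbf 1_{\mathcal B}\,\chi(\mathbf a_i^\top x\,\mathbf a_i)$ restricted to such a set has modulus at most $\|G_x\|$. There are at most $q^M$ transcripts, and $\hat f_i$ is constant on each. Expanding the indicator of correctness in additive characters and using (10) gives

$$\Pr[\mathbf A\in\mathcal B,\ \hat f_i=f(\mathbf a_i,x)]\le\frac{\Pr[\mathcal B]}q+2q^{M+2n/\beta-\beta d/4}.$$

Sum over the parts. Since $M\ge n$ and $d>CM$, the total of the second terms is at most $2^{-n}$ when $C$ is large. ∎

### B. Finding blind sets

Let $\Gamma_i(\mathbf A)$ be the increasing family of sets of workers that have a subset locating block $i$. Call $\mathbf A$ *regular* if every $B$ belongs to at most $|B|+2\beta k$ of the families $\Gamma_i(\mathbf A)$.

Suppose that $\mathbf A$ is not regular. Then there are a set $B$, a set $I$ of more than $|B|+2\beta k$ blocks, and a locating subset of $B$ for each $i\in I$. There are at most $2^{3nk}$ such choices.

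For a fixed choice, the value of $Z_B$ leaves at most $q^{\beta d}$ possibilities for each block in $I$. The fraction of data sets with these locating subsets is thus at most

$$q^{d|B|+\beta d|I|-d|I|}\le q^{-\beta kd}.$$

Since $\beta d\ge4n$ for large $C$, the data are regular except with probability $2^{-n}$.

We use the following consequence of the Margulis–Russo formula and Friedgut's junta theorem for biased product measures [13], [16, Chs. 8 and 10]. For all $K,\delta>0$ there is an integer $b\ge1$ with this property. Let an increasing event have probability $\pi(\theta)$ when its coordinates are independent Bernoulli variables with parameter $\theta$. If $\theta\in[1/2,3/4]$ and $\pi'(\theta)\le K$, then the indicator of the event agrees, except with probability $\delta$, with a Boolean function of at most $b$ coordinates.

Fix $b$ for $K=4/\eta$ and $\delta=\eta/32$.

**Proposition 3.** *Let $\mathbf A$ be regular, let $|S|\le2(1-\eta)k$, and let $S_0\subseteq S$ have at most $\eta k/8$ elements. There is $J\subseteq S\setminus S_0$ with $|J|\le b$ such that $S\setminus J$ is blind.*

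*Proof.* Let $B_\theta$ consist of $S_0$ together with each other member of $S$, independently with probability $\theta$. Put $\theta_1=1/2+\eta/4$. By regularity,

$$\sum_{i=1}^k\Pr[B_{\theta_1}\in\Gamma_i]\le\theta_1|S|+\eta k/4\le(1-\eta/4)k.$$

Hence some $i$ satisfies $\Pr[B_\theta\notin\Gamma_i]\ge\eta/4=8\delta$ for all $\theta\le\theta_1$.

By the mean value theorem, the derivative of $\Pr[B_\theta\in\Gamma_i]$ is at most $4/\eta$ at some $\theta\in[1/2,\theta_1]$. Let $g$ be the approximating function at this $\theta$, and let $J\subseteq S\setminus S_0$ be its set of coordinates. Then

$$\Pr[g=0]\ge7\delta,\qquad\Pr[g=0,\ B_\theta\in\Gamma_i]\le\delta.$$

For some assignment on $J$, the conditional probability of $\Gamma_i$ is therefore at most $1/7$. By monotonicity, the same bound holds when all of $J$ is absent and $\theta$ is lowered to $1/2$.

Split $S\setminus(S_0\cup J)$ into two parts uniformly at random, and add $S_0$ to both. With probability at least $5/7$, neither resulting set is in $\Gamma_i$. These two sets cover $S\setminus J$. ∎

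### C. Completing the proof

Apply Proposition 3 repeatedly, with $S_0$ the union of the sets already found. For regular $\mathbf A$, this shows that the blind sets satisfy the hypothesis of Lemma 3 with

$$n_0=2(1-\eta)k,\qquad m=\lceil\eta k/(8b)\rceil.$$

Let $W$ be the set of workers that deliver by time $\tau$. Proposition 2 and the bound on irregular data give

$$P_s\le q^{-1}+2^{1-n}+\Pr[\mathbf A\text{ is regular and }W\text{ is not blind}].$$

For (b), choose $p<p'<\min\{1,2R\}$ and $\eta$ with $p'<2(1-\eta)R$, and apply Lemma 3(a). For (c), choose $\eta$ with $2(1-\eta)R>1$, and apply Lemma 3(b). ∎
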